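# Maximizing the Interventional Score: An Exact Convex Program, and a Relaxation without Spurious Stationary Points for Unknown Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable causal discovery fits a directed acyclic graph (DAG) to interventional data by gradient ascent on a likelihood score. Its identification theorems concern the global maximizer, whereas its algorithms reach only stationary points. We give two reformulations that close this gap with logarithmically many experiments and no restriction on functional forms or degrees. For perfect interventions with known targets, we replace acyclicity by convex inequalities. The resulting convex program recovers the true mechanisms without faithfulness, for every design that can identify all DAGs. For imperfect interventions with unknown targets, we relax the score of Brouillard et al. by giving each variable a random arrival time. Assume interventional faithfulness, and that for each edge some experiment targets the child and spares the parent. Then every approximate stationary point yields the true graph and targets, and stochastic gradient ascent finds one in polynomially many steps from any initialization.

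## 1 Introduction

Experiments reveal causal directions that observation leaves undetermined. Turning experimental data into a causal graph still requires a search over a super-exponential set.

Brouillard et al. [3] addressed this search with DCDI, which combines a regularized interventional likelihood with the smooth acyclicity constraint of [27]. They proved that the global maximizer of their score identifies the interventional equivalence class, and also the targets when these are unknown. They point out that their optimizer can only be expected to reach a stationary point of a nonconvex problem.

We show that sufficiently varied interventions remove this obstacle. The likelihood can be kept; what must change is the treatment of acyclicity.

### 1.1 Contributions

- For perfect interventions with known targets, we show that nonparametric causal discovery is solved exactly by a convex program (Theorem 1). It needs no acyclicity constraint, sparsity penalty or faithfulness. On $d$ variables, $\lceil\log_2 d\rceil$ interventions suffice, which is optimal.
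- For imperfect, multi-node interventions with unknown targets, we give a relaxation of the DCDI score with no spurious stationary points, and a polynomial bound for stochastic gradient ascent (Theorem 2).
- We show that DCDI's original relaxation can have $d!-1$ spurious local maxima under the same assumptions. We also show that fixing the targets to their true values can create spurious optima that learning them avoids (Proposition 4).

## 2 Background and related work

### 2.1 Definitions

**Models and interventions.** Let $\mathcal G^*$ be a DAG on $V=[d]$ with parent sets $\mathrm{pa}(j)$. Ancestors and descendants are always proper. Let $\mathcal I^*=(I_1^*,\dots,I_K^*)$ be the family of targets, with $d,K\ge2$. Every family has $I_1=\emptyset$. Environment $k$ has density
$$p^{(k)}(x)=\prod_{j\notin I^*_k}p_j(x_j\mid x_{\mathrm{pa}(j)})\prod_{j\in I^*_k}p_j^{(k)}(x_j\mid x_{\mathrm{pa}(j)}).$$
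Interventions are *perfect* if each $p_j^{(k)}$ depends on $x_j$ alone. All data and model densities are strictly positive, and each $p^{(k)}$ has finite entropy. Variables are real or finite-valued; in the latter case integrals are sums. We write $\mathbb E_k$ for expectation under $p^{(k)}$.

**Faithfulness.** Augment $\mathcal G^*$ with nodes $\zeta_k$, $k\ge2$, and edges $\zeta_k\to j$ for $j\in I_k^*$. Let $\zeta_{-k}$ denote the added nodes other than $\zeta_k$. Two Markov properties hold [26]:

- d-separation in $\mathcal G^*$ implies conditional independence under every $p^{(k)}$;
- if $C\cup\zeta_{-k}$ d-separates $A$ from $\zeta_k$, then $p^{(k)}(x_A\mid x_C)=p^{(1)}(x_A\mid x_C)$.

*$\mathcal I^*$-faithfulness* [3] is the converse of the first property for $p^{(1)}$, together with the converse of the second.

**The score.** We say that $(\mathcal G,\mathcal I)$ *fits* a tuple $(f^{(k)})$ if every $f^{(k)}$ factorizes over $\mathcal G$ and shares its factors $j\notin I_k$ with $f^{(1)}$. The density model $\mathcal F_{\mathcal I}(\mathcal G)$ is a set of such tuples. With $|\mathcal G|$ the number of edges and $|\mathcal I|=\sum_k|I_k|$, the DCDI score is
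$$\mathcal S(\mathcal G,\mathcal I)=\sup_{f\in\mathcal F_{\mathcal I}(\mathcal G)}\sum_k\mathbb E_k\log f^{(k)}(X)-\lambda|\mathcal G|-\lambda_R|\mathcal I|.\tag{1}$$
The supremum equals $s_0-\eta(\mathcal G,\mathcal I)$, where
$$s_0=\sum_k\mathbb E_k\log p^{(k)}(X),\qquad \eta(\mathcal G,\mathcal I)=\inf_{f\in\mathcal F_{\mathcal I}(\mathcal G)}\sum_kD_{KL}(p^{(k)}\|f^{(k)}).$$
Let $\eta_0>0$ be the minimum of $1$ and the finitely many positive values of $\eta$.

### 2.2 Causal structure learning

**Identification.** Logarithmically many experiments identify a faithful DAG [7]. In linear models, experiments give linear equations for the coefficients without faithfulness [10]. Faithfulness is weakened under hard interventions in [13]. Combinatorial methods can recover substantial structure with polynomially many independence tests [18]. Our concern is the optimization of the likelihood.

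**Local search.** The greedy method GIES [9] can stop at a spurious optimum [23]. The closest precursor of Theorem 2 is UT-IGSP [20], which scores an order by counting edges and targets. Its consistency relies on a depth-first search across plateaus, with no polynomial bound. Counting changed mechanisms also underlies [16]. Single-node insertions are the moves of BOSS and FLOP [1, 24]. For observational linear Gaussian models with ordered noise variances, insertion search has no strict spurious optima but can have weak ones [4].

### 2.3 Continuous optimization for structure learning

Global convergence of a gradient scheme for the formulation of [27] is known for two variables [6]. ENCO [12] has a convergence theorem for known, perfect, single-node interventions on all variables, under sign conditions on likelihood gains. PACER [22] optimizes a distribution over orders with known targets; it bounds gradient variance and does not address global optimality. Global solutions can also be sought through semidefinite hierarchies [17] or, for linear Gaussian models with unknown targets, mixed-integer programs over enumerated parent sets [25]. These formulations can have exponential size.

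## 3 Maximizing the interventional score

### 3.1 A convex program for perfect interventions

Suppose the interventions are perfect and the targets known. For $j\in I_k^*$, the density $p_j^{(k)}$ is then the observed marginal of $X_j$ in environment $k$.

Our variables are $d$ measurable functions $u_j(x)$, each allowed to depend on *all* coordinates. They stand for the log-mechanisms $u_j^*(x)=\log p_j(x_j\mid x_{\mathrm{pa}(j)})$. Define
$$f_u^{(k)}(x)=\frac1{Z_k(u)}\exp\Big(\sum_{j\notin I_k^*}u_j(x)\Big)\prod_{j\in I_k^*}p_j^{(k)}(x_j),\qquad \ell(u)=\sum_k\mathbb E_k\log f_u^{(k)}(X),$$
on the set of $u$ whose normalizers $Z_k(u)$ are finite. If the $e^{u_j}$ are conditionals of some DAG, then $Z_k=1$ and $\ell$ is the usual perfect-intervention log-likelihood.

Draw $X,X'$ independently from $p^{(1)}$. Let $X^i$ be $X$ with its $i$th coordinate replaced by $X_i'$. In place of acyclicity we impose
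$$h_{ij}(u):=\mathbb E\exp\big(u_j(X^i)-u_j(X)\big)\le1\qquad(i\ne j).\tag{2}$$
Every conditional of $X_j$ under $p^{(1)}$ satisfies (2) with equality, whatever its conditioning set. The constraints therefore encode no knowledge of the graph. Cutting an edge by feeding it an independent copy is an idea from [11].

A family is *separating* if, for all $i\neq j$, some target contains exactly one of $i$ and $j$.

**Theorem 1 (Exact convex program).** *The function $\ell$ is concave and each $\log h_{ij}$ is convex. If $\mathcal I^*$ is separating, the maximizers of $\ell$ subject to (2) are exactly the tuples with*
$$u_j=\log p_j(x_j\mid x_{\mathrm{pa}(j)})+\mathrm{const}_j\quad\text{almost everywhere, for all }j.$$
*For every $\mu>0$, these are also exactly the maximizers of the concave function*
$$\ell(u)-\mu\sum_{i\ne j}\big(\log h_{ij}(u)\big)_+^2 .\tag{3}$$
*If $\mathcal I^*$ is not separating, there are two models with different graphs and identical data.*

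*Proof idea.* The likelihood determines the sum of the $u_j$ over each target and over its complement. The constraints prevent errors from cancelling inside these sums. We eliminate the dependence of the errors on one coordinate at a time, starting at a sink. See Appendix A.1. □

The parents of $j$ in the minimal causal graph are the other coordinates on which $u_j$ depends. The binary digits of the node labels give a separating family with $\lceil\log_2d\rceil$ interventions, and fewer cannot separate $d$ nodes.

The constraints are essential. If $K<d$, some $a\ne0$ satisfies $\sum_{j\notin I_k^*}a_j=0$ for all $k$. Then $(u_j^*+a_jg)_j$ maximizes $\ell$ for every function $g$.

The program involves no lifting to distributions over graphs. Taking each $u_j$ in a finite-dimensional linear space containing $u_j^*$ gives an exact finite-dimensional convex program. To avoid computing $Z_k$, one may replace $\ell$ by the pseudo-likelihood [2], provided its value at $u^*$ is finite. It is concave, uses only one-dimensional integrals, and is also maximal exactly when $f_u^{(k)}=p^{(k)}$ for all $k$.

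### 3.2 A relaxation by arrival times

We now allow imperfect interventions and unknown targets. For an order $\pi$ of $V$, define
$$\mathcal S(\pi)=\max\{\mathcal S(\mathcal G,\mathcal I):\ \text{all edges of }\mathcal G\text{ point forward in }\pi\}.$$
Under the assumptions below, the maximizing pair is found with $O(d^2+Kd)$ likelihood fits (Lemma 5). An *insertion* removes one node from $\pi$ and puts it elsewhere.

Divide $[0,1]$ into $L$ equal bins, and let $W$ be a row-stochastic $d\times L$ matrix. Independently for each node $j$, pick bin $l$ with probability $W_{jl}$ and draw an *arrival time* $t_j$ uniformly in it. Sorting the times gives a random order, as in a random utility model. We maximize the polynomial
$$F(W)=\frac1{\lambda_R}\,\mathbb E_{\pi\sim W}\,\mathcal S(\pi)-\frac{\kappa L}2\|W\|_F^2.\tag{4}$$
We call $W$ *$\varepsilon$-stationary* if $\langle\nabla F(W),W'-W\rangle\le\varepsilon$ for every row-stochastic $W'$. To *round* $W$, sort the nodes by median arrival time and return the pair $(\mathcal G,\mathcal I)$ that attains $\mathcal S(\pi)$ for that order.

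### 3.3 Interventions with unknown targets

**Assumption 1 (Capacity).** $\eta(\mathcal G,\mathcal I)=0$ whenever $(\mathcal G,\mathcal I)$ fits the data $(p^{(k)})$.

**Assumption 2 (Faithfulness).** $\mathcal I^*$-faithfulness holds.

**Assumption 3 (Exposed edges).** For every edge $i\to j$ of $\mathcal G^*$, some $I_k^*$ contains $j$ and not $i$.

Assumption 1 extends the capacity assumption of [3] from the true pair to all fitting pairs. It holds for unrestricted conditionals, and for linear Gaussian conditionals when the data are Gaussian.

Assumption 3 holds if each non-source node is targeted alone once. It also holds for all DAGs under a design with $m$ interventions whenever $\binom m{\lfloor m/2\rfloor}\ge d$: assign the nodes distinct $\lfloor m/2\rfloor$-subsets of the interventions [19]. Thus $m=\log_2d+\frac12\log_2\log_2d+O(1)$ suffices. The learner is not told the design.

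**Theorem 2 (No spurious stationary points).** *Suppose Assumptions 1–3 hold, $0<\lambda\le\lambda_R/d^2$ and $\lambda_R\le\eta_0/(Kd)$. There are $L$, $1/\kappa$ and $1/\varepsilon$, depending only on $K,d$ and polynomially bounded in them, for which the following hold.*

*(a) The maximizers of $\mathcal S(\pi)$ are the topological orders of $\mathcal G^*$. Every other order has an insertion that gains at least $\lambda_R/2$. Any sequence of such insertions has length at most $2Kd$.*

*(b) Every $\varepsilon$-stationary point of (4) rounds to $(\mathcal G^*,\mathcal I^*)$.*

*(c) From any initialization, projected stochastic gradient ascent on (4), followed by rounding, returns $(\mathcal G^*,\mathcal I^*)$ with probability at least $1-\delta$. It uses $\mathrm{poly}(K,d,1/\delta)$ likelihood fits and arithmetic operations.*

*Proof idea.* Move a node earlier, to a position after its parents and before its descendants. This never creates a false target, and it removes one if the node passes a descendant. Next we show that a random order which is often wrong can be improved by changing a single arrival law, either advancing an ancestor or delaying a descendant. Finally, the expected score is invariant under reparametrizations of time. This gives a conservation law that prevents the bins from blocking such an improvement. See Appendices A.2–A.6. □

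The number of steps does not depend on the mechanisms, the degrees or $\eta_0$. The margin $\eta_0$ governs only how accurate the fits must be.

**Corollary 3 (Finite samples).** *The pair attaining $\mathcal S(\pi)$ can be computed exactly, for all $\pi$, from estimates of the suprema in (1) with errors below $Kd\lambda_R/4$. The algorithms of Theorem 2 then run unchanged. For Gaussian data and linear Gaussian conditionals, $O\big((d+\log(K/\delta))/\lambda_R^2\big)$ samples per environment give this accuracy with probability at least $1-\delta$.*

## 4 Counterexamples

Theorem 2 changes the relaxation, learns the targets and restricts the design. Each choice matters.

**Proposition 4.**

*(a) Under the hypotheses of Theorem 2, let $\mathcal G^*$ be complete. DCDI's relaxation by independent Bernoulli masks, with probabilities in $[0,1]$ and subject to acyclicity, has at least $d!-1$ spurious strict local maxima.*

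*(b) Suppose the targets in $\mathcal S(\pi)$ are fixed to their true values. There is a positive-measure set of three-variable binary models satisfying Assumptions 1–3 in which, for small $\lambda$, a suboptimal order is strictly better than all its insertion neighbors.*

*(c) Theorem 2(a) can fail when a single edge violates Assumption 3, even if $\mathcal G^*$ is alone in its interventional equivalence class.*

Part (b) gives a reason to learn the targets even when they are known. A correct move can increase the size of a violation of invariance, but it cannot increase the number of violations.

## 5 Conclusion

About $\log_2 d$ suitably chosen experiments make the interventional likelihood accessible to local optimization. With known perfect interventions the problem is convex. With unknown imperfect ones, a nonconvex relaxation has only correct stationary points.

The results have limits. Theorem 1 concerns population distributions, and we prove no statistical rate for it. Theorem 2 treats density fitting as a subroutine. Its constants are far from practical: our $L$ has order $K^{21}d^{38}$, although the bound in part (a) is small. The margin $\eta_0$, which is also implicit in [3], can be tiny. We report no experiments. Finding a comparable relaxation for every identifiable pair $(\mathcal G^*,\mathcal I^*)$ remains open.

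## Broader impact

These guarantees exclude optimization failure under the stated assumptions. They do not protect against hidden confounding, feedback or a misspecified density model, which must be assessed before acting on a learned graph.

# Appendix

## A Theory

### A.1 Proof of Theorem 1

By Hölder's inequality, $\log Z_k$ and $\log h_{ij}$ are convex. Hence the domain is convex, and $\ell$ and (3) are concave.

**The truth is optimal and feasible.** Label the nodes in topological order. For $j\ne i$, put $R_{ij}=\exp(u_j^*(X^i)-u_j^*(X))$. Then
$$\mathbb E[R_{ij}\mid X_1,\dots,X_i,X_i']=1.\tag{5}$$
For $j<i$ this holds because $R_{ij}=1$. For $j>i$, condition on $X_1,\dots,X_{j-1},X_i'$. The conditional expectation of $R_{ij}$ is then $\int p_j(y\mid X^i_{\mathrm{pa}(j)})\,dy=1$. So $u^*$ satisfies (2).

Moreover, $\ell(u^*)-\ell(u)=\sum_kD_{KL}(p^{(k)}\|f_u^{(k)})$. Thus $u$ solves the constrained problem, or maximizes (3), if and only if it satisfies (2) and $f_u^{(k)}=p^{(k)}$ for all $k$. Adding constants to the $u_j^*$ preserves both conditions.

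**There are no other solutions.** Let $u$ be a solution and put $v_j=u_j-u_j^*$. Since $f_u^{(k)}=p^{(k)}$, the sum $\sum_{j\in S}v_j$ is almost everywhere constant for $S=V\setminus I_k^*$. This includes $S=V$. By subtraction it also holds for $S=I_k^*$.

We show by downward induction on $i=d,\dots,0$ that every $v_j$ is almost everywhere a function of $x_1,\dots,x_i$. (Induction from the sinks is a common device; see for example [15].) The case $i=d$ is trivial.

Assume the claim for some $i\ge1$, and set $\Delta_j=v_j(X^i)-v_j(X)$. This is a function of $X_1,\dots,X_i,X_i'$. By (2) and (5),
$$\mathbb E\,e^{\Delta_j}=\mathbb E[R_{ij}e^{\Delta_j}]=h_{ij}(u)\le1\qquad(j\ne i).$$
Fix $j\ne i$. By separation, one of the sets $S$ above contains $j$ and not $i$. Since $\sum_{l\in S}\Delta_l=0$,
$$\mathbb E\sum_{l\in S}\big(e^{\Delta_l}-1-\Delta_l\big)=\sum_{l\in S}\big(\mathbb Ee^{\Delta_l}-1\big)\le0.$$
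Each summand on the left is nonnegative and vanishes only at $\Delta_l=0$. Hence $\Delta_j=0$ almost surely for all $j\neq i$. Taking $S=V$ gives $\Delta_i=0$ as well.

The pair $(X,X_i')$ has a positive density, so by Fubini's theorem no $v_j$ depends on $x_i$. This completes the induction. At $i=0$, every $v_j$ is constant.

**Separation is necessary.** Suppose no target separates $i$ from $j$. Let $(X_i,X_j)$ be a correlated Gaussian pair, with all other nodes isolated. Factorize the pair as $i\to j$ or as $j\to i$. Each intervention leaves the pair untouched or replaces its law by a prescribed product, so both models give the same data. ∎

### A.2 The score of an order

From now on, assume Assumptions 1 and 2 and the bounds on $\lambda,\lambda_R$ in Theorem 2. Assumption 3 enters through Lemma 6. Put $B=Kd\ge4$.

Let $P_j$ be the set of predecessors of $j$ in $\pi$. Define $(\mathcal G^\pi,\mathcal I^\pi)$ as follows:

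- $i\to j\in\mathcal G^\pi$ if $i\in P_j$ and $p^{(1)}(x_j\mid x_{P_j})$ depends on $x_i$;
- $j\in I_k^\pi$ if $p^{(k)}(x_j\mid x_{P_j})\ne p^{(1)}(x_j\mid x_{P_j})$.

By the Markov properties and faithfulness, the first condition says that $i\in P_j$ is d-connected to $j$ given $P_j\setminus\{i\}$. The second says that $\zeta_k$ is d-connected to $j$ given $P_j\cup\zeta_{-k}$.

In particular $\mathcal I^\pi\supseteq\mathcal I^*$. If $P_j$ contains $\mathrm{pa}(j)$ and no descendant of $j$, then $j$ receives exactly its true parents and targets. So topological orders give $(\mathcal G^*,\mathcal I^*)$.

**Lemma 5.** *Let $\mathcal G$ point forward in $\pi$. Then $\eta(\mathcal G,\mathcal I)=0$ if $\mathcal G\supseteq\mathcal G^\pi$ and $\mathcal I\supseteq\mathcal I^\pi$, and $\eta(\mathcal G,\mathcal I)\ge\eta_0$ otherwise. Consequently $(\mathcal G^\pi,\mathcal I^\pi)$ is the unique pair attaining $\mathcal S(\pi)$, and*
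$$\mathcal S(\pi)=s_0-\lambda_R\,c(\pi),\qquad c(\pi):=|\mathcal I^\pi|+\frac{\lambda}{\lambda_R}|\mathcal G^\pi|\in[0,B).$$

*Proof.* If $(\mathcal G,\mathcal I)$ fits the data, its $j$th factor in environment $k$ equals $p^{(k)}(x_j\mid x_{P_j})$. Both inclusions follow.

Conversely, assume the inclusions. Every $i\in P_j$ that is not a parent of $j$ in $\mathcal G^\pi$ is d-separated from $j$ given $P_j\setminus\{i\}$. Hence no $p^{(k)}(x_j\mid x_{P_j})$ depends on $x_i$. By positivity, the chain rule along $\pi$ is a factorization over $\mathcal G$. Its factors are shared outside $\mathcal I$, so the pair fits.

A fitting pair has $\eta=0$ by Assumption 1. For the other pairs we use two lemmas on positive densities from [3, Appendix A.2]:

1. If $p$ does not factorize over $\mathcal G$, then $\inf D_{KL}(p\|f)>0$ over the $f$ that do.
2. If $p(x_j\mid x_A)\ne p'(x_j\mid x_A)$, then $\inf\,[D_{KL}(p\|f)+D_{KL}(p'\|f')]>0$ over the pairs with $f(x_j\mid x_A)=f'(x_j\mid x_A)$.

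One of these applies to any pair that does not fit. Its $\eta$ is therefore positive, hence at least $\eta_0$.

Every penalty in (1) is at most $\lambda_R(\frac12+(K-1)d)<B\lambda_R\le\eta_0$. So the smallest fitting pair is the unique maximizer. ∎

To compute this pair, start from the complete DAG of $\pi$ with all possible targets. Keep an edge or target exactly when deleting it alone lowers the maximized log-likelihood by more than $B\lambda_R/2$. The true drop is either $0$ or at least $B\lambda_R$.

### A.3 Moving one node

An *advance* moves a node $r$ earlier, to a position whose predecessors include $\mathrm{pa}(r)$ and no descendant of $r$.

**Lemma 6.** *An advance does not increase $c$. It decreases $c$ by at least $1/2$ if $r$ passes one of its descendants.*

*Proof.* Only $r$ and the nodes it passes get new predecessor sets. For a passed node $j$, the set changes from some $S\supseteq\mathrm{pa}(r)$ to $S\cup\{r\}$.

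**Case 1: no descendant is passed.** Node $r$ has its true parents and targets before and after the move. For a passed node $j$, the set $S\cup\{j\}$ contains no descendant of $r$. Thus $X_r$ and $X_j$ are independent given $X_S$ in every environment. The conditionals of $j$ are unchanged, and so is $c$.

**Case 2: a descendant is passed.** We first show that no passed node $j$ gains a target. Take a path from $\zeta_k$ to $j$ that is open given $S\cup\{r\}\cup\zeta_{-k}$.

If $r$ lay on the path, it would be a collider. Its neighbor on the side of $j$ would be one of its parents in the augmented graph, other than $\zeta_k$. That neighbor would be an interior non-collider in $S\cup\zeta_{-k}$, which blocks the path. So $r$ is not on the path.

A collider that has $r$ as a descendant is a parent of $r$ or an ancestor of one, so $S$ already opens it. The path is therefore open given $S\cup\zeta_{-k}$, and $j$ was already a target in environment $k$.

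Next we show that $r$ loses a target. Before the move, some child $x$ of $r$ either precedes $r$ or has a descendant that does. By Assumption 3, some $I_k^*$ contains $x$ and not $r$. The path $\zeta_k\to x\leftarrow r$ is open, so $r\in I_k^\pi\setminus I_k^*$. After the move, $r$ has only its true targets.

Thus $|\mathcal I^\pi|$ falls by at least $1$. The edge term rises by at most $(\lambda/\lambda_R)d^2/2\le1/2$. ∎

### A.4 A small gap forces the right order

Let the arrival times be independent, with arbitrary densities $\rho_1,\dots,\rho_d$ on $[0,1]$. Put $C(\rho)=\mathbb E\,c(\pi)$. Let $g_j(s)$ be the expected cost when $t_j$ is fixed at $s$, so that $C=\int\rho_jg_j$. Define
$$e_j(s)=g_j(s)-\min g_j\ge0,\qquad \mathrm{gap}(\rho)=\max_j\mathbb E\,e_j(t_j).$$
The gap is the largest improvement obtainable by changing one arrival law.

**Proposition 7.** *Let $0<\beta\le1/(480B^3d^2)$. If $\mathrm{gap}(\rho)\le\beta^2$, then $\pi$ is topological for $\mathcal G^*$ with probability at least $1-6Bd^2\beta$.*

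*Proof.* Let $m_r<q_r<b_r$ be quantiles of $t_r$ at levels $1/2$, $3/4$ and $1-\beta$. Put $\tau_r=\max_{i\in\mathrm{pa}(r)}b_i$, with $\tau_r=0$ for a source. Let $\varphi_r(s)$ be the probability that some descendant of $r$ arrives before $s$.

**Step 1: advancing a node.** We claim that
$$\varphi_r(b_r)\le4Bd\beta+3B\varphi_r(\tau_r).\tag{6}$$
Since $\mathbb E\,e_r(t_r)\le\beta^2$ and $\Pr(t_r\ge b_r)=\beta$, some $s\ge b_r$ has $e_r(s)\le\beta$. If $s\le\tau_r$, then (6) follows because $\varphi_r$ is nondecreasing.

Otherwise, consider the event that all parents of $r$, and none of its descendants, arrive before $\tau_r$. It fails with probability at most $a=d\beta+\varphi_r(\tau_r)$. On this event, moving $r$ from $s$ to $\tau_r$ is an advance. Lemma 6 gives
$$\beta\ge g_r(s)-g_r(\tau_r)\ge\tfrac12\big(\varphi_r(s)-a\big)-Ba.$$
Hence $\varphi_r(b_r)\le\varphi_r(s)\le2\beta+3Ba$, which implies (6).

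**Step 2: choosing a first failure.** Iterating (6) would lose a factor $3B$ per generation. To avoid this, put
$$\theta=5Bd\beta\le\frac1{96B^2d},$$
and call $r$ *settled* if $\varphi_r(b_r)\le\theta$. We show that every node is settled.

Suppose not. Let $U$ be the nonempty set of unsettled nodes whose ancestors are all settled. Take $u\in U$. If $u$ is not a source, then $\tau_u=b_i$ for a settled parent $i$, and $u$ and its descendants are descendants of $i$. In all cases,
$$\varphi_u(\tau_u)\le\theta,\qquad\Pr(t_u<\tau_u)\le\theta<\tfrac12.$$
Therefore $\tau_u\le m_u$, and (6) gives $\varphi_u(b_u)\le4B\theta$. Choose $r\in U$ with the smallest $q_r$, and write $q=q_r$.

Let $E$ be the event that:

1. every settled node $i$ arrives before $b_i$, and none of its descendants does;
2. no descendant of a node in $U$ arrives before $q$.

Each settled node contributes at most $\beta+\theta$ to the failure probability. Each $u\in U$ contributes at most $4B\theta$, because $q\le q_u<b_u$. So $\Pr(E^c)\le4Bd\theta$.

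On $E$, a node arriving before $q$ has no ancestor in $U$. All its ancestors are then settled, and they arrive before it. Thus the nodes arriving before $q$ form a set closed under taking ancestors, appear in topological order, and include no descendant of $r$.

**Step 3: delaying a descendant.** Fix a descendant $j$ of $r$ and a time $s\le m_r$. Keep the other arrival times, place $j$ at $s$, and slide it to $q$.

On $E$, each time $j$ is overtaken by a node $x$, the swap is an advance of $x$. If also $t_r\in(m_r,q)$, an event of probability $1/4$, then in one of these swaps $r$ passes its descendant $j$. By Lemma 6,
$$e_j(s)\ge g_j(s)-g_j(q)\ge\tfrac12\big(\tfrac14-4Bd\theta\big)-4B^2d\theta\ge\tfrac18-6B^2d\theta\ge\tfrac1{16}.$$
This holds for all $s\le m_r$, so $\Pr(t_j\le m_r)\le16\beta^2$. Summing over descendants gives $\varphi_r(\tau_r)\le\varphi_r(m_r)\le16d\beta^2$. Now (6) yields
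$$\varphi_r(b_r)\le4Bd\beta+48Bd\beta^2\le\theta,$$
which contradicts $r\in U$.

All nodes are therefore settled. Condition 1 holds with probability at least $1-d(\beta+\theta)\ge1-6Bd^2\beta$, and it makes the order topological. ∎

### A.5 Stationarity forces a small gap

Identify row $j$ of $W$ with the density $\rho_j$ equal to $LW_{jl}$ on bin $l$. Norms below are $L^2$ norms. Maximizing (4) is the same as minimizing
$$\Phi(\rho)=C(\rho)+\frac\kappa2\sum_j\|\rho_j\|^2.$$
The $j$th gradient block is $\bar g_j+\kappa\rho_j$, where the bar denotes averaging within bins. Stationarity tests only whole bins, whereas the gap tests every time $s$. The next proposition connects the two.

**Proposition 8.** *Let $0<\kappa\le1$, $L\ge4B^3d^2/\kappa^3$ and $\varepsilon\le\kappa^4/(8B^3d^2)$. Every $\varepsilon$-stationary point has $\mathrm{gap}(\rho)\le4d\kappa$.*

*Proof.* **Step 1: a conservation law.** Place $i$ and $j$ next to each other at time $s$, and draw the other times. Let $A_{ij}(s)$ be the expected cost with $i$ first minus the expected cost with $j$ first. Then $A_{ij}=-A_{ji}$ and $|A_{ij}|\le B$.

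As $t_j$ increases, the cost changes only when $t_j$ crosses another arrival time. Hence $g_j$ is absolutely continuous, with $g_j'=\sum_{i\ne j}\rho_iA_{ij}$. Antisymmetry gives
$$\sum_j\rho_jg_j'=0\quad\text{almost everywhere.}\tag{7}$$

**Step 2: regularity.** Test stationarity by replacing $\rho_j$ with the uniform density. This gives $\kappa(\|\rho_j\|^2-1)\le B+\varepsilon$, so $\|\rho_j\|^2\le2B/\kappa$. Consequently
$$\|g_j'\|\le D:=Bd\sqrt{2B/\kappa}.$$
The Poincaré inequality on each bin gives $\|g_j-\bar g_j\|\le D/L\le\kappa^2/(2D)$.

**Step 3: the shape of $\rho_j$.** Let $\nu_j=\min(\bar g_j+\kappa\rho_j)$ and $z_j=\bar g_j+\kappa\rho_j-\nu_j\ge0$. Testing stationarity with a minimizing bin gives $\int\rho_jz_j\le\varepsilon$. Hence
$$(\nu_j-\bar g_j)_+=\kappa\rho_j-\min(\kappa\rho_j,z_j),\qquad\|\min(\kappa\rho_j,z_j)\|\le\sqrt{\kappa\varepsilon}\le\frac{\kappa^2}{2D}.$$
So $\psi_j=(\nu_j-g_j)_+$ satisfies $\|\psi_j-\kappa\rho_j\|\le\kappa^2/D\le\kappa$.

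**Step 4: a uniform bound.** Put $H=\sum_j\psi_j^2$. By (7),
$$H'=-2\sum_j\psi_jg_j'=-2\sum_j(\psi_j-\kappa\rho_j)g_j'.$$
The Cauchy–Schwarz inequality gives $\int|H'|\le2d\kappa^2$. Also $\int\sum_j\psi_j\le2d\kappa$, so $H\le4d^2\kappa^2$ at some point. It follows that $H\le9d^2\kappa^2$ everywhere, and so $\min g_j\ge\nu_j-3d\kappa$.

Finally, $C=\int\rho_j\bar g_j\le\nu_j+\varepsilon$. Therefore $C-\min g_j\le3d\kappa+\varepsilon\le4d\kappa$. ∎

### A.6 Proofs of Theorem 2 and Corollary 3

Set
$$\beta=\frac1{480B^3d^2},\qquad\kappa=\frac{\beta^2}{4d},\qquad L=\Big\lceil\frac{4B^3d^2}{\kappa^3}\Big\rceil,\qquad\varepsilon=\frac{\kappa^4}{8B^3d^2}.$$

**Part (a).** In a non-topological order, let $j$ be the first node that precedes one of its parents. Its predecessor set $P_j$ is closed under taking ancestors. Choose an ancestor $r\notin P_j$ of $j$ with $\mathrm{pa}(r)\subseteq P_j$. Moving $r$ just before $j$ is an advance past a descendant, so $c$ falls by at least $1/2$. All topological orders have the same score, and $0\le c<B$. This proves (a).

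**Part (b).** By Propositions 8 and 7, the sampled order is non-topological with probability at most $6Bd^2\beta<1/4$. If an edge $i\to j$ had $m_j\le m_i$, independence would give
$$\Pr(t_j<t_i)\ge\Pr(t_j<m_j)\Pr(t_i>m_i)=\tfrac14.$$
So the median order is topological, and Lemma 5 gives $(\mathcal G^*,\mathcal I^*)$.

**Part (c).** We follow the standard analysis of projected stochastic gradients [8]. Changing $\rho$ to $\rho'$ changes each $g_j$ pointwise by at most
$$B\sum_i\|\rho_i-\rho_i'\|_{L^1}\le B\sqrt d\,\|\rho-\rho'\|.$$
So $\nabla\Phi$ is $M$-Lipschitz with $M=2Bd$. The feasible set has diameter at most $\sqrt{2dL}$, and $0\le\Phi\le R:=B+\kappa dL/2$.

To estimate the gradient, draw the arrival times. For each $j$, evaluate $c$ at the $d$ possible positions of $j$, and average the resulting step function of $t_j$ within bins. This is unbiased for $\bar g_j$. A batch of $n_b$ draws has error $\xi$ with $\mathbb E\|\xi\|^2\le\sigma^2:=dB^2/n_b$.

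Let $\rho^+$ be the projection of $\rho-(\nabla\Phi(\rho)+\xi)/M$, and put $\Delta=\rho^+-\rho$. For every feasible $\rho'$,
$$\langle\nabla\Phi(\rho)+\xi+M\Delta,\ \rho'-\rho^+\rangle\ge0.$$
Combined with smoothness, this gives
$$\Phi(\rho^+)\le\Phi(\rho)-\tfrac M4\|\Delta\|^2+\tfrac1M\|\xi\|^2,$$
$$\langle\nabla\Phi(\rho^+),\rho^+-\rho'\rangle\le\sqrt{2dL}\,\big(2M\|\Delta\|+\|\xi\|\big).$$
Run $N$ steps and output a uniformly chosen iterate $\rho^+$. Summing the first inequality gives $M^2\mathbb E\|\Delta\|^2\le4MR/N+4\sigma^2$. By the second, the stationarity error of the output has second moment at most
$$2dL\,\big(32MR/N+34\sigma^2\big).$$
Polynomial values of $N$ and $n_b$ make this at most $\delta\varepsilon^2$. Markov's inequality and part (b) finish the proof. ∎

**Proof of Corollary 3.** Errors below $B\lambda_R/4$ do not change any threshold decision described after Lemma 5. So $(\mathcal G^\pi,\mathcal I^\pi)$ and $c(\pi)$ are exact, and the algorithms use nothing else.

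In the Gaussian case, let $\Sigma_k$ be the second-moment matrix of $(1,X)$ in environment $k$, and put $\gamma=\lambda_R/5$. For isotropic subgaussian vectors in $\mathbb R^{d+1}$, $O((d+\log(K/\delta))/\gamma^2)$ samples estimate the second-moment matrix to operator-norm error $\gamma$, with probability at least $1-\delta/K$ [21, Theorem 5.39]. After whitening, this gives
$$(1-\gamma)\Sigma_k\preceq\hat\Sigma_k\preceq(1+\gamma)\Sigma_k\quad\text{for all }k.$$

A conditional shared by $m$ environments contributes $-\frac m2\log(2\pi e\,v)$ to the maximized log-likelihood, where $v$ is its pooled residual variance. This variance is a minimum of quadratic forms in the average of those $\Sigma_k$. Its estimate therefore lies within a factor $1\pm\gamma$. The multiplicities $m$ sum to $Kd$, so every supremum in (1) is estimated to within $B\gamma<B\lambda_R/4$. ∎

### A.7 Proof of Proposition 4

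**Part (a).** A similar phenomenon for NOTEARS is studied in [5]. DCDI's relaxed score takes the supremum over densities outside the expectation over masks. It is therefore at most $\mathbb E\,\mathcal S(\mathcal G,\mathcal I)$, with equality for deterministic masks. Feasibility means that every sampled graph is acyclic.

Fix $\pi$. Consider a feasible point near $(\mathcal G^\pi,\mathcal I^\pi)$, and let $x>0$ be the sum of the probabilities that the individual mask entries flip. A single addition costs at least $\lambda$. A single deletion costs at least $\eta_0-\lambda_R\ge\lambda$, by Lemma 5.

Exactly one flip occurs with probability at least $x(1-x)$. Several flips occur with probability at most $x^2/2$, and gain at most $B\lambda_R$. The score thus changes by at most
$$-\lambda x(1-x)+B\lambda_Rx^2/2,$$
which is negative for small $x$.

When $\mathcal G^*$ is complete, so is every $\mathcal G^\pi$. This gives $d!$ distinct strict local maxima, of which only one is global.

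**Part (b).** Take the complete DAG ordered $1,2,3$, with $\mathcal I^*=(\emptyset,\{1\},\{2\},\{3\})$ and unrestricted binary conditionals. Let $\eta(\pi)$ be the value of $\eta$ for the complete DAG of $\pi$ and the true targets. The fixed-target score of $\pi$ is within $3\lambda$ of a constant minus $\eta(\pi)$.

The quantity $\eta(\pi)$ is a linear combination of conditional entropies of the $p^{(k)}$ and their mixtures. It is therefore continuous in the probability tables, including at the boundary.

Consider the following boundary model. Let $X_1$ be uniform, $X_2=X_1\oplus N$ and $X_3=X_1\oplus X_2$. Observationally, $\Pr(N=1\mid X_1)=1/4$. The intervention on node 2 changes this to $3/8$ when $X_1=0$ and to $1/8$ when $X_1=1$. The other two interventions change nothing.

The law of $X_3$ and the relation $X_1=X_2\oplus X_3$ are the same in all environments, so $\eta(3,2,1)=0$. In each of the four insertion neighbors, the intervention on node 2 changes an untargeted conditional:

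| Order | Conditional | Observational | Intervened |
|---|---|---|---|
| $(1,3,2)$ | $\Pr(X_3=1\mid X_1=0)$ | $1/4$ | $3/8$ |
| $(3,1,2)$ | $\Pr(X_1=0\mid X_3=1)$ | $1/2$ | $3/4$ |
| $(2,1,3)$ | $\Pr(X_1=0\mid X_2=1)$ | $1/4$ | $3/10$ |
| $(2,3,1)$ | $\Pr(X_3=1\mid X_2=1)$ | $1/4$ | $3/10$ |

So all four have $\eta>0$. By continuity, $(3,2,1)$ remains strictly better than its neighbors on an open set of positive models.

Almost every choice of tables for a discrete DAG is faithful [14]. Apply this to $\mathcal G^*$, and to $\mathcal G^*$ with one binary root $\zeta_k$ added, for each $k$. Independence from $\zeta_k$ does not depend on its prior, so almost every model in the open set is $\mathcal I^*$-faithful. In those models the intervention on node 1 changes the law of $X_3$. Hence $\eta(3,2,1)>0=\eta(1,2,3)$, and $(3,2,1)$ is suboptimal for small $\lambda$.

**Part (c).** Take $1\to2\to3\to4$ with $I_2^*=\{1,2,4\}$ and $I_3^*=\{1,3,4\}$. Only the edge $1\to2$ violates Assumption 3.

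Interventional equivalence preserves the skeleton and immoralities of the augmented graph [26]. Each edge has exactly one endpoint in some target, so reversing it changes an immorality. Thus $\mathcal G^*$ is alone in its class.

To have $2\notin I_3^\pi$, both $\zeta_3\to1\to2$ and $\zeta_3\to3\leftarrow2$ must be blocked. This requires $1,2,3$ to appear in increasing order. Likewise, $3\notin I_2^\pi$ requires $2,3,4$ to appear in increasing order.

No single insertion applied to $(4,3,2,1)$ achieves either. That order has eight targets and three edges, while its neighbors have eight targets and at least three edges. No insertion improves it, although the true pair has six targets and three edges. ∎
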